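\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{assumption}{H\!\!}
\newtheorem{Remark}{Remark}
\newcommand{\DH}{\mathbb{D}_{\mathcal H}}
\newcommand{\Hm}{\mathbb{H}_{\max}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On the Exact Graph Filter Distance under Extensive Edge Rewiring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, He and Wai bounded the change of a low pass graph filter by the change in community structure, plus a constant that does not vanish with the perturbation. We sharpen their bound to one with optimal coefficients, and prove a converse. For the unnormalized Laplacian we then replace the constant by its true value. If two graphs are close to a common block structure, the distance between their filters equals the largest change of the frequency response at a node degree, up to an error of optimal order. No low pass or spectral gap assumption is needed. This gives the exact limit of the distance under random rewiring of a stochastic block model, for every continuous filter. At logarithmic degree the limit is zero if and only if the response is constant on explicit intervals, so no nonconstant polynomial or exponential filter of the rescaled Laplacian is stable. For planted partitions and filters with a flat stop band, we find the convergence rate and its constant for both Laplacians.
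\end{abstract}

\section{Introduction}
Graph filters are the linear layers of graph convolutional networks \cite{defferrard}, and a trained filter is often run on a graph other than the one it was designed for. The resulting error is measured by the \emph{graph filter distance} $\DH$, the operator norm of the difference between the two filters. Most bounds on it \cite{gama,levie,kenlay} are proportional to the change in the graph shift operator (GSO), and are aimed at small perturbations.

Nguyen, He and Wai \cite{nhw} observed that a low pass filter tolerates many edge rewires, provided that the communities survive. Their main theorem states that
\begin{equation}\label{eq:old}
\DH(S,\hat S)\le 2\eta\Hm+L_{\mathbb H}\|\Lambda_k-\hat\Lambda_k\|+2\Hm\|V_k-\hat V_k\|,
\end{equation}
where $\eta$ is the low pass ratio and $(\Lambda_k,V_k)$ are the $k$ lowest eigenpairs. This bound comes with no converse, and its first term persists however similar the graphs are. For stochastic block models (SBMs) of logarithmic degree, the preprint of \cite{nhw} announces that the distance tends to zero, while the abstract of the conference version speaks of a small constant. Inequality \eqref{eq:old} cannot decide between the two. We therefore ask: \emph{what is the actual distance after a constant fraction of the edges is rewired, and for which filters does it vanish?}

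We answer this for the unnormalized Laplacian. The leading term comes from signals concentrated at single nodes whose degrees have changed, and the communities contribute at the next order. Our contributions are as follows.
\begin{itemize}
\item Under the hypotheses of \eqref{eq:old}, we replace the sum of its first two terms by their maximum and halve the third. All three coefficients are then optimal. This follows from a basis free bound that has a converse (Theorem~\ref{thm:1}).
\item We prove a deterministic two-sided formula for the distance in terms of node degrees. It needs neither a low pass filter nor a spectral gap (Theorem~\ref{thm:2}).
\item We compute the limit of the distance under random rewiring, below, at and above logarithmic degree, and characterize the stable filters (Theorem~\ref{thm:3}). For flat stop bands we obtain exact rates and constants (Corollaries~\ref{cor:1} and \ref{cor:2}).
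\end{itemize}

\noindent\textbf{Related Works.} Stability results after \cite{nhw} treat small or random edge errors \cite{testa,wang} and random input signals \cite{zhang}. For normalized GSOs, upper bounds on random graphs appear in \cite{keriven,viegas}, and filters that are constant on a band are used in \cite{ruiz}. It is known that degrees govern much of the \emph{spectrum} of one unnormalized Laplacian \cite{luxburg,bandeira,vizuete,deng}. That principle guides this work. However, spectra alone do not determine the distance between functions of two noncommuting matrices. To our knowledge, the two-sided formula and the exact limits below are new.

\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Limits of random variables are in probability. The stochastic orders $\OP$ and $o_P$ refer to $\|\cdot\|$, and w.h.p.\ means with probability $1-o(1)$.

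\section{Preliminaries}
\noindent\textbf{Graphs and Graph Filters.} Let $\cG,\hat\cG$ be undirected graphs on the same $n$ nodes, with symmetric positive semidefinite GSOs $S,\hat S$. A hat always refers to $\hat\cG$. We write $L_U$ and $L_{\sf norm}$ for the unnormalized and normalized Laplacians. The eigenvalues of $S$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_i$. We put $\Lambda_k={\rm Diag}(\lambda_1,\dots,\lambda_k)$ and $V_k=(v_1,\dots,v_k)$. A frequency response $h:[0,\infty)\to\mathbb R$ defines the filter $h(S)=\sum_ih(\lambda_i)v_iv_i^\top$. As in \cite{nhw}, node labels are fixed and
\[
\DH(S,\hat S)=\|h(S)-h(\hat S)\|.
\]

\noindent\textbf{Low Pass Graph Filters.} For a pass band $[0,\bar\lambda]$ and a stop band $[\bar\lambda',\infty)$ with $\bar\lambda\le\bar\lambda'$, the low pass ratio is
\[
\eta=\sup_{\lambda\ge\bar\lambda'}|h(\lambda)|\Big/\inf_{\lambda\le\bar\lambda}|h(\lambda)|,
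\]
where the denominator is assumed positive. In \cite{nhw} one has $\bar\lambda'=\bar\lambda$, which forces $\eta\ge1$ because the bands share a point. We therefore allow a transition band, and any finite $\eta$.

\medskip\noindent\textbf{Stochastic Block Model.} In our random graphs each pair $\{i,j\}$ is an edge independently with probability $b_{ij}$. In an SBM, $b_{ij}$ depends only on the blocks of $i$ and $j$. The planted partition model ${\sf PPM}(n,k,a,b)$ has $k$ equal blocks, with probability $a+b$ inside a block and $b$ across blocks.

\section{Main results}
We begin with the hypotheses of \eqref{eq:old}.
\begin{assumption}\label{H1}
The filter has low pass ratio $\eta$. On the pass band, $|h|\le\Hm$ and $h$ is $L_{\mathbb H}$-Lipschitz. Moreover, $\lambda_k,\hat\lambda_k\le\bar\lambda$ and $\lambda_{k+1},\hat\lambda_{k+1}\ge\bar\lambda'$.
\end{assumption}
Fix $1\le k<n$, a level $c\in\mathbb R$ and an orthogonal $k\times k$ matrix $Q$. Put $g=h-c$ and
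\begin{align*}
\omega&=2\max_{i>k}\max\{|g(\lambda_i)|,|g(\hat\lambda_i)|\},&
\epsilon&=\|Q^\top h(\Lambda_k)Q-h(\hat\Lambda_k)\|,\\
\gamma&=\min_{i\le k}|g(\lambda_i)|-\omega/2,&
\theta&=\min\big\{\pi/2,\ 2\arcsin(\|V_kQ-\hat V_k\|/2)\big\}.
\end{align*}
Let $\Gamma$ be the length of the shortest interval containing $0$ and all $g(\lambda_i),g(\hat\lambda_i)$ with $i\le k$.

\begin{Theorem}\label{thm:1}
{\rm(a)} For all $h$, $c$ and $Q$,
\begin{equation}\label{eq:new}
\DH(S,\hat S)\le\max\{\omega,\epsilon\}+\Gamma\sin\theta .
\end{equation}
{\rm(b)} Let $V_k^\top\hat V_k=QC$ be a polar decomposition, with $C\succeq0$. For this $Q$, the angle $\theta$ is the largest principal angle between the two low frequency subspaces, and
\[
\DH(S,\hat S)\ge\max\{\epsilon\cos\theta,\ \gamma\sin\theta\}.
\]
{\rm(c)} Under H\ref{H1},
\begin{equation}\label{eq:newH}
\DH(S,\hat S)\le\max\big\{2\eta\Hm,\ L_{\mathbb H}\|\Lambda_k-\hat\Lambda_k\|\big\}+\Hm\|V_k-\hat V_k\|.
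\end{equation}
None of the three coefficients can be lowered, even for Laplacians of connected weighted graphs.
\end{Theorem}

\begin{proof}
Put $U=V_kQ$, $\hat U=\hat V_k$, $F=Q^\top g(\Lambda_k)Q$ and $\hat F=g(\hat\Lambda_k)$. Then $g(S)=UFU^\top+R$ with $RU=0$ and $\|R\|\le\omega/2$, and likewise with hats. Also $\|F-\hat F\|=\epsilon$.

(a) Let $M=(F+\hat F)/2$. The matrix $g(S)-UMU^\top$ is block diagonal with respect to the range of $U$ and its complement. Its norm is therefore at most $\max\{\omega,\epsilon\}/2$. The same holds with hats, so
\[
\DH\le\max\{\omega,\epsilon\}+\|UMU^\top-\hat UM\hat U^\top\|.
\]
We claim that $\|U\Pi U^\top-\hat U\Pi\hat U^\top\|\le\sin\theta$ for every orthogonal projection $\Pi$ of $\mathbb R^k$. This is trivial if $\theta=\pi/2$. Otherwise $\langle Ux,\hat Ux\rangle\ge\cos\theta$ for all unit $x$. Each unit vector in the range of $U\Pi$ is thus within $\sin\theta$ of the range of $\hat U\Pi$, and conversely, which proves the claim.

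Let $[-m_-,m_+]$ be the interval defining $\Gamma$. It contains the spectrum of $M$, so
\[
M=\int_0^{m_+}1_{(t,\infty)}(M)\,dt-\int_0^{m_-}1_{(-\infty,-t)}(M)\,dt .
\]
Applying the claim to each of these spectral projections gives \eqref{eq:new}.

(b) We use the arguments of \cite{bdk} and \cite{dk}, in this order. Here $U^\top\hat U=C$, so $\|U-\hat U\|^2=2-2\lambda_{\min}(C)$ and $\lambda_{\min}(C)=\cos\theta$. Let $x$ be a unit eigenvector of $F-\hat F$ with eigenvalue $\pm\epsilon$. Then
\[
\DH\ge|x^\top U^\top(g(S)-g(\hat S))\hat Ux|=|x^\top(FC-C\hat F)x|=|x^\top C(F-\hat F)x|\ge\epsilon\cos\theta .
\]
Next, $X=(I-\hat U\hat U^\top)U$ has norm $\sin\theta$, and
\[
\DH\ge\|(I-\hat U\hat U^\top)(g(S)-g(\hat S))U\|=\|XF-\hat RX\|\ge\gamma\|X\|.
\]

(c) Take $c=0$ and $Q=I$. On the pass band $h$ is continuous and nonzero, so it has one sign and $\Gamma\le\Hm$. Moreover $\omega\le2\eta\Hm$, $\epsilon\le L_{\mathbb H}\|\Lambda_k-\hat\Lambda_k\|$ and $\sin\theta\le\|V_k-\hat V_k\|$. This gives \eqref{eq:newH}.

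For optimality let $n=4$, $k=2$, $\bar\lambda=1.05$ and $\bar\lambda'=1.1$. A symmetric matrix with kernel spanned by $\one$ and other eigenvalues in $[1,1.2]$ is within $0.2$ of $I-\one\one^\top/4$. Its off-diagonal entries are negative, so it is the Laplacian of a connected weighted graph. Let $S$ be such a matrix with spectrum $(0,1,1.1,1.2)$. In each example below, $\Hm=1$ and only one term of \eqref{eq:newH} is nonzero.
\begin{itemize}
\item Let $h=1$ on the pass band and $|h|\le\eta$ on the stop band, with $h(1.1)=-h(1.2)=\eta$. Swapping $v_3$ and $v_4$ gives $\DH=2\eta$.
\item Let $h=1-\lambda/2$ on the pass band and $h=0$ on the stop band. Moving $\lambda_2$ to $1.05$ gives $\DH=L_{\mathbb H}\|\Lambda_2-\hat\Lambda_2\|$.
\item Let $h=1$ on the pass band and $h=0$ on the stop band. Rotating $(v_2,v_3)$ by $\theta$ gives $\DH=\sin\theta$ and $\|V_2-\hat V_2\|=2\sin(\theta/2)$. The ratio tends to $1$ as $\theta\to0$.\qedhere
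\end{itemize}
\end{proof}

Bound \eqref{eq:new} can beat \eqref{eq:old} by an unbounded factor. The choice of $c$ makes it depend only on the \emph{oscillation} of $h$ in the stop band. The choice of $Q$ removes rotations inside the low frequency subspace. This matters for a PPM with $k\ge3$, whose population eigenvalues are repeated.

Part (b) shows that stable communities are also necessary. Since $\epsilon\le\Gamma$, we have $\epsilon\le\epsilon\cos\theta+\Gamma\sin\theta$. For $Q$ as in (b) and $\gamma>0$, the right side of \eqref{eq:new} is therefore at most $\omega+(1+2\Gamma/\gamma)\DH$. Only the stop band term $\omega$ can be wasteful, and we now determine what should replace it.

\begin{assumption}\label{H2}
On an interval containing the spectra of $S$ and $\hat S$, we have $h(\lambda)=\int e^{-z\lambda}\nu(dz)$ for a complex measure $\nu$ on $\{{\rm Re}\,z\ge0\}$, and $M_j=\int|z|^j\,|\nu|(dz)$ is finite for $j=1,2$.
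\end{assumption}
For $h=e^{-\sigma\lambda}$ we have $M_j=\sigma^j$. Every $C^3$ function on a compact interval satisfies H\ref{H2}: extend it to a compactly supported $C^3$ function, and apply Fourier inversion, Cauchy--Schwarz and Plancherel.

Write $S=D-A$, where $D={\rm Diag}(x_1,\dots,x_n)$ is the diagonal part of $S$, and put $\Delta=D-\hat D$. For an unnormalized Laplacian, $A$ is the weighted adjacency matrix and the $x_i$ are the degrees.

\begin{Theorem}\label{thm:2}
Under H\ref{H2},
\begin{equation}\label{eq:deg}
\Big|\DH(S,\hat S)-\max_i|h(x_i)-h(\hat x_i)|\Big|\le M_1\|A-\hat A\|+\frac{M_2}{2}\big(\|\Delta A\|+\|\Delta\hat A\|\big).
\end{equation}
Suppose also that $S,\hat S$ are unnormalized Laplacians, and that $\|A-\cA\|,\|\hat A-\cA\|\le\delta$ for a matrix $\cA$ with $|\cA_{ij}|\le K/n$. Then the right side of \eqref{eq:deg} is at most $\big(2M_1+(2K+\|\Delta\|)M_2\big)\delta$.
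\end{Theorem}

\begin{proof}
We use Duhamel's formula, a classical tool for operator Lipschitz estimates \cite{ap}:
\begin{equation}\label{eq:duh}
e^{-zX}-e^{-zY}=-z\int_0^1e^{-(1-t)zX}(X-Y)e^{-tzY}\,dt .
\end{equation}
For $X,Y\succeq0$ and ${\rm Re}\,z\ge0$, all these exponentials are contractions. The key point is that $\Delta$ commutes with $D$ and $\hat D$. Although $A$ is not small, \eqref{eq:duh} therefore gives
\[
\|(e^{-zS}-e^{-zD})\Delta\|\le|z|\,\|\Delta A\|,\qquad\|\Delta(e^{-z\hat S}-e^{-z\hat D})\|\le|z|\,\|\Delta\hat A\|.
\]
Consequently
\[
\big\|e^{-(1-t)zS}\Delta e^{-tz\hat S}-e^{-(1-t)zD}\Delta e^{-tz\hat D}\big\|\le|z|\big((1-t)\|\Delta A\|+t\|\Delta\hat A\|\big).
\]
Apply \eqref{eq:duh} to $(S,\hat S)$ and to $(D,\hat D)$, and subtract. Since $S-\hat S=\Delta-(A-\hat A)$,
\[
\big\|(e^{-zS}-e^{-z\hat S})-(e^{-zD}-e^{-z\hat D})\big\|\le|z|\,\|A-\hat A\|+\tfrac12|z|^2\big(\|\Delta A\|+\|\Delta\hat A\|\big).
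\]
The numbers $x_i,\hat x_i$ lie in the interval of H\ref{H2}. Integrating against $\nu$ gives \eqref{eq:deg}, because $\|h(D)-h(\hat D)\|=\max_i|h(x_i)-h(\hat x_i)|$.

For Laplacians, $\Delta\one=(A-\hat A)\one$. Hence $\|\Delta\cA\|_F\le Kn^{-1/2}\|\Delta\one\|\le2K\delta$, and so $\|\Delta A\|\le(2K+\|\Delta\|)\delta$. The same bound holds for $\hat A$, and $\|A-\hat A\|\le2\delta$.
\end{proof}

The matrix $\cA$ represents the community structure shared by the two graphs, which may have no edge in common. Corollary~\ref{cor:1} will show that the error order $\delta$ cannot be improved.

\medskip\noindent\textbf{Edge Rewiring Scheme.} We use the scheme of \cite{nhw}, with independent deletions. Fix $p\in(0,1]$ and sample $\cG$. Delete each edge with probability $p$. Then fill each vacant pair independently with probability $pb_{ij}/(1-(1-p)b_{ij})$. The result $\hat\cG$ has the law of $\cG$. Distinct pairs are independent, and a pair with $b_{ij}=b$ satisfies
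\begin{equation}\label{eq:law}
\mathbb P(\text{in $\cG$ only})=\mathbb P(\text{in $\hat\cG$ only})=\frac{pb(1-b)}{1-(1-p)b}=pb+\cO(b^2),\qquad\mathbb P(\text{in both})=(1-p)b+\cO(b^2).
\end{equation}
Let $d=d_n$ be the degree scale, and put $\mu_i=d^{-1}\sum_{j\ne i}b_{ij}$.
\begin{assumption}\label{H3}
We have $d\to\infty$, $d=o(n)$, $(\log n)/d\to\tau\in[0,\infty]$, and $b_{ij}\le Kd/n$ for a constant $K$. There is a compact set $\cM\subset(0,\infty)$ with $\max_i{\rm dist}(\mu_i,\cM)\to0$. For each $\mu\in\cM$ there are node sets $T$ of size $n^{1-o(1)}$ with $\max_{i\in T}|\mu_i-\mu|\to0$.
\end{assumption}
This covers every SBM with fixed block proportions and connectivity matrix $(d/n)B$, where $B$ is fixed and has no zero row. It also covers $b_{ij}=(d/n)w(i/n,j/n)$ for a continuous positive symmetric kernel $w$. The regime of \cite{nhw} is $d=\log n$, that is, $\tau=1$.

From now on $S=L_U/d$, so that $A$ and the $x_i$ are the adjacency matrix and the degrees divided by $d$. The response $h$ does not depend on $n$. By \cite[Theorem~5.2]{lei}, an adjacency matrix with independent edges and $n\max b_{ij}\le d'$, where $d'\ge c_0\log n$ and $c_0>0$, is w.h.p.\ within $C(c_0)\sqrt{d'}$ of its mean. Hence
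\begin{equation}\label{eq:LR}
A-\E A=\OP(d^{-1/2})\qquad\text{if }\tau<\infty .
\end{equation}

\subsection{Exact Limits with Unnormalized Laplacian as GSO}
Define $\psi(s,t)=(1-p)(e^{s+t}-1)+p(e^s+e^t-2)$ and
\[
I_\mu(x,y)=\sup_{s,t\in\mathbb R}\{sx+ty-\mu\psi(s,t)\},\qquad\phi_\mu(x)=x\log\frac x\mu-x+\mu,\qquad J_\mu=\{x\ge0:\phi_\mu(x)\le\tau\}.
\]
The function $I_\mu$ is convex and vanishes at $(\mu,\mu)$. It is infinite outside $[0,\infty)^2$, and on that quadrant it is at most $\mu+\phi_{p\mu}(x)+\phi_{p\mu}(y)$. We also have
\begin{equation}\label{eq:I}
I_\mu(x,y)\ge\max\{\phi_\mu(x),\phi_\mu(y)\},\qquad I_\mu\big(x,(1-p)x+p\mu\big)=\phi_\mu(x)\quad(x>0).
\end{equation}
For the inequality, set $t=0$ or $s=0$. For the identity, the concave objective is stationary at $(s,t)=(\log(x/\mu),0)$.

\begin{Theorem}\label{thm:3}
Assume H\ref{H3} and let $h$ be continuous on $[0,\infty)$.

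\noindent{\rm(a)} The distance $\DH(L_U/d,\hat L_U/d)$ converges in probability to
\[
\mathbb D_\infty=\sup\big\{|h(x)-h(y)|:\ x,y\ge0,\ I_\mu(x,y)\le\tau\text{ for some }\mu\in\cM\big\}\in[0,\infty].
\]
{\rm(b)} We have $\mathbb D_\infty=0$ if and only if $h$ is constant on the interval $J_\mu$ for each $\mu\in\cM$.

\noindent{\rm(c)} If $\tau=0$ and $h$ is $C^3$, then $\sqrt{d/\log n}\ \DH(L_U/d,\hat L_U/d)\to2\max_{\mu\in\cM}\sqrt{p\mu}\,|h'(\mu)|$.
\end{Theorem}

The proof needs the extreme behaviour of the degrees at two scales.
\begin{Lemma}\label{lem:1}
Assume H\ref{H3} and consider either of the following cases.
\begin{itemize}
\item[\rm(A)] $\zeta_i=(x_i,\hat x_i)$, $r_\mu=I_\mu$ and $\ell=\tau$.
\item[\rm(B)] $\tau=0$, $\zeta_i=\sqrt{d/\log n}\,(x_i-\hat x_i)$, $r_\mu(z)=z^2/(4p\mu)$ and $\ell=1$.
\end{itemize}
For a continuous $f$, let $f^*$ be the supremum of $f(\mu,z)$ over $\mu\in\cM$ and $z$ with $r_\mu(z)$ finite and at most $\ell$. If $\ell<\infty$ and $a>f^*$, then $\max_if(\mu_i,\zeta_i)<a$ w.h.p. If $\ell>0$ and $a<f^*$, then $\max_if(\mu_i,\zeta_i)>a$ w.h.p.
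\end{Lemma}

\begin{proof}
Let $s_n=d$ in case (A) and $s_n=\log n$ in case (B), so that $(\log n)/s_n\to\ell$. For a set $T$ of $o(n)$ nodes, define $\zeta_i^T$ like $\zeta_i$, but count only the edges from $i$ to nodes outside $T$. Let $i=i_n$ satisfy $\mu_i\to\mu\in\cM$. By \eqref{eq:law}, the function $s_n^{-1}\log\E\exp(s_n\langle\cdot,\zeta_i^T\rangle)$ is, in the two cases,
\begin{gather*}
\frac1d\sum_{j\notin T,\,j\neq i}\log\big(1+b_{ij}\psi(s,t)+\cO(b_{ij}^2)\big)\to\mu\psi(s,t),\\
\frac1{\log n}\sum_{j\notin T,\,j\ne i}\log\Big(1+(2p+o(1))\,b_{ij}\big(\cosh(t\sqrt{(\log n)/d})-1\big)\Big)\to p\mu t^2 .
\end{gather*}
Both limits are finite and differentiable everywhere. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{dz} then gives a large deviation principle with speed $s_n$, whose rate is the Legendre transform of the limit and has compact level sets. We apply it to the pair $(\mu_i,\zeta_i^T)$. The rate is $r_\mu(z)$ at points $(\mu,z)$, and is infinite elsewhere.

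For the first claim, take $T=\emptyset$ and let $i_n$ maximize $\mathbb P(f(\mu_i,\zeta_i)\ge a)$. Every subsequence has a further subsequence on which $\mu_{i_n}$ tends to some $\mu\in\cM$. By compactness of level sets, the infimum of the rate over the closed set $\{f\ge a\}$ exceeds $\ell$. The maximal probability is thus $o(1/n)$, and a union bound applies.

For the second claim, choose $(\mu,z)$ with $f(\mu,z)>a$ and $r_\mu(z)<\ell$. This is possible because $r_\mu$ is convex and has a zero. Take $T$ from H\ref{H3}, trimmed to at most $n/\log n$ nodes, and fix a small $\kappa>0$. The variables $\zeta_i^T$, $i\in T$, are independent. Apply the large deviation lower bound to the least favourable $i\in T$. It shows that each of them is within $\kappa$ of $z$ with probability at least
\[
\exp\big(-s_n(r_\mu(z)+o(1))\big)\ge n^{-1+\kappa'}
\]
for a constant $\kappa'>0$. Since $|T|=n^{1-o(1)}$, w.h.p.\ some $i\in T$ succeeds, and we select the first.

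The remainder $\zeta_i-\zeta_i^T$ involves only pairs inside $T$, which are independent of this selection. In case (A) its coordinates are nonnegative with mean $\cO(|T|/n)$. In case (B) it is centred with variance $\cO(|T|/n)$. It therefore tends to zero, and continuity of $f$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
(a) First let $\tau<\infty$. By Lemma~\ref{lem:1}(A) and \eqref{eq:I}, all $x_i,\hat x_i$ are w.h.p.\ below a constant. Since $\|S\|\le2\max_ix_i$, both spectra lie w.h.p.\ in a fixed compact interval. For $h\in C^3$, Theorem~\ref{thm:2} with $\cA=\E A$ and \eqref{eq:LR} give
\begin{equation}\label{eq:red}
\DH(S,\hat S)=\max_i|h(x_i)-h(\hat x_i)|+\OP(d^{-1/2}).
\end{equation}
A uniform change of size $\kappa$ in $h$ moves the distance and the maximum by at most $2\kappa$ each. By polynomial approximation, \eqref{eq:red} thus holds with error $o_P(1)$ for continuous $h$. Now apply Lemma~\ref{lem:1}(A) with $f=|h(x)-h(y)|$. When $\tau=0$ we have $\mathbb D_\infty=0$, so its upper bound suffices.

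Next let $\tau=\infty$. Then $\mathbb D_\infty=\sup h-\inf h$, which always bounds $\DH$ from above. Fix $x,y\ge0$. Lemma~\ref{lem:1}(A) with $f=-\|z-(x,y)\|$ gives a random node $i$ with $(x_i,\hat x_i)\to(x,y)$. Its coordinate vector $e_i$ satisfies $\|(S-x_iI)e_i\|^2=x_i/d$. Let $u$ be the projection of $e_i$ onto the eigenvectors of $S$ with eigenvalues within $d^{-1/4}$ of $x_i$. Then $\|u-e_i\|^2\le x_id^{-1/2}$ and $h(S)u=h(x)u+o_P(1)$. Defining $\hat u$ likewise, we get
\[
\DH\ge|u^\top(h(S)-h(\hat S))\hat u|\to|h(x)-h(y)|.
\]

(b) Sufficiency follows from the inequality in \eqref{eq:I}. Conversely, let $\mathbb D_\infty=0$. The identity in \eqref{eq:I} gives $h(x)=h((1-p)x+p\mu)$ for positive $x\in J_\mu$. The map $x\mapsto(1-p)x+p\mu$ sends $J_\mu$ into itself, and its iterates converge to $\mu$. By continuity, $h=h(\mu)$ on $J_\mu$.

(c) Lemma~\ref{lem:1}(A) gives $\max_i(|x_i-\mu_i|+|\hat x_i-\mu_i|)\to0$. With $\zeta_i$ as in case (B), the lemma also gives $\max_i|\zeta_i|=\OP(1)$. By \eqref{eq:red} and the mean value theorem,
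\[
\sqrt{d/\log n}\ \DH=\max_i|h'(\mu_i)\zeta_i|+o_P(1).
\]
Apply Lemma~\ref{lem:1}(B) with $f=|h'(\mu)z|$.
\end{proof}

Call a filter \emph{stable} if $\mathbb D_\infty=0$. All continuous filters are stable when $d\gg\log n$, and only constants are stable when $1\ll d\ll\log n$. When $0<\tau<\infty$, each $J_\mu$ has nonempty interior, so no nonconstant real analytic filter is stable. In particular the filter $e^{-\sigma L_U/\log n}$ considered in \cite{nhw} has a positive limit for every $\sigma>0$. This conclusion does not concern the unscaled filter $e^{-\sigma L_U}$, whose response in our scaling varies with $n$.

\medskip\noindent\textbf{Rates for Stable Filters.} Once the degree term vanishes, the communities determine the distance. Consider ${\sf PPM}(n,k,\alpha d/n,\beta d/n)$ with fixed $k\ge2$ and $\alpha,\beta>0$, with $d$ as in H\ref{H3} and $\tau<\infty$. Put $\mu=\beta+\alpha/k$ and $\rho=\alpha/(k\mu)$, so that $\cM=\{\mu\}$.

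\begin{Corollary}\label{cor:1}
Suppose $\phi_\mu(\beta)>\tau$. If $h$ is Lipschitz and is constant on a neighbourhood of $J_\mu$, then
\[
\sqrt d\ \DH(L_U/d,\hat L_U/d)\to\frac{2k\sqrt{p\beta}}{\alpha}\,|h(\beta)-h(\mu)|.
\]
\end{Corollary}
The hypothesis says that $\beta$ lies to the left of $J_\mu$. For $k=2$ and $\tau=1$ it follows from the condition $\sqrt\alpha-\sqrt\beta>\sqrt2$ of \cite{nhw}. Indeed, the inequality $\log\frac{1+r^2}2\le r-1$ with $r=\sqrt{1+\alpha/\beta}$ gives $\phi_\mu(\beta)\ge(\sqrt{\alpha+\beta}-\sqrt\beta)^2/2$.

We use a lemma that serves both Laplacians. Let $u_1=\one/\sqrt n,u_2,\dots,u_k$ be an orthonormal basis of the vectors that are constant on blocks. Their entries are $\cO(n^{-1/2})$. Put $\rho_1=1$, $\rho_j=\rho$ for $j\ge2$, and
\[
\cA=\mu\sum_j\rho_ju_ju_j^\top,\qquad W=A-\E A,\qquad\Xi={\rm Diag}(W\one).
\]
Then $A=\cA+W-\frac{\alpha+\beta}nI$ and $D=\mu I+\Xi-\frac{\alpha+\beta}nI$. We have
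\begin{equation}\label{eq:mom}
W,\ \Xi u_j=\OP(d^{-1/2}),\qquad\Xi Wu_j,\ \ \Xi^2u_j,\ \ u_l^\top Wu_j,\ \ u_l^\top\Xi u_j=\OP(1/d).
\end{equation}
The first two bounds follow from \eqref{eq:LR}. For the others, note that $\E W_{im}^2=\cO(1/(nd))$ and $\E W_{im}^4=\cO(1/(nd^3))$. Thus $\E(Wv)_i^4=\cO(d^{-2})$ for deterministic $v$ with bounded entries. Cauchy--Schwarz gives $\E\|\Xi Wu_j\|^2+\E\|\Xi^2u_j\|^2=\cO(d^{-2})$. The two scalars are linear forms in $W$ with coefficients $\cO(1/n)$, so they have variance $\cO(1/(nd))=\cO(d^{-2})$.

\begin{Lemma}\label{lem:2}
Fix constants $a_j$ and put $w_j=(W-a_j\Xi)u_j$. Let $N$ be a symmetric matrix determined by $\cG$, and let $g$ be Lipschitz. Suppose that
\begin{itemize}
\item[\rm(i)] $Nu_j=\rho_ju_j+w_j/\mu+\OP(1/d)$ and $Nw_j=\OP(1/d)$ for each $j$;
\item[\rm(ii)] the $n-k$ smallest eigenvalues of $N$ lie w.h.p.\ below a constant $\rho'<\rho$, and the maximum of $|g|$ over them is $o_P(d^{-1/2})$.
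\end{itemize}
Then
\[
\sqrt d\,\|g(N)-g(\hat N)\|\to\sqrt{2p/\mu}\ \max_j\frac{|g(\rho_j)|}{\rho_j}\sqrt{1-2a_j\rho_j+a_j^2}.
\]
\end{Lemma}

\begin{proof}
Let $X$ have as columns the first order approximate eigenvectors $q_j=u_j+w_j/(\mu\rho_j)$. By (i) and \eqref{eq:mom}, $(N-\rho_jI)q_j=\OP(1/d)$ and $X^\top X=I+\OP(1/d)$. Let $P$ project onto the top $k$ eigenvectors of $N$. The gap in (ii) gives $(I-P)X=\OP(1/d)$. Since $P$ has rank $k$, it follows that $P=XX^\top+\OP(1/d)$.

The spectral theorem gives $\|(g(N)-g(\rho_j)I)q_j\|\le{\rm Lip}(g)\|(N-\rho_jI)q_j\|$. With (ii), we obtain $g(N)=\sum_jg(\rho_j)q_jq_j^\top+o_P(d^{-1/2})$. The same holds for $\hat\cG$, which has the same law. Putting $y_j=w_j-\hat w_j$,
\begin{equation}\label{eq:exp}
g(N)-g(\hat N)=\sum_j\frac{g(\rho_j)}{\mu\rho_j}\big(u_jy_j^\top+y_ju_j^\top\big)+o_P(d^{-1/2}).
\end{equation}
Let $Y=A-\hat A$, so that $y_j(i)=\sum_mY_{im}(u_j(m)-a_ju_j(i))$. The entries $Y_{im}$, $i<m$, are independent and centred. By \eqref{eq:law} their variances are $(2p+o(1))\cA_{im}/d$. Hence
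\begin{align*}
d\,\E\,y_j^\top y_l&=2p\sum_{i,m}\cA_{im}\big(u_j(m)-a_ju_j(i)\big)\big(u_l(m)-a_lu_l(i)\big)+o(1)\\
&=2p\mu\,(1-2a_j\rho_j+a_j^2)\,1_{\{j=l\}}+o(1).
\end{align*}
As a quadratic form in these entries, $y_j^\top y_l$ has coefficients $\cO(1/n)$, and they vanish unless the two pairs share a node. There are $\cO(n^2)$ diagonal terms and $\cO(n^3)$ others. Its variance is therefore $\cO(1/(nd^3)+1/(nd^2))=o(d^{-2})$.

By this and \eqref{eq:mom}, the Gram matrix of the $2k$ vectors $u_j,\sqrt d\,y_j$ converges to a diagonal matrix. The norm of $\sqrt d$ times the sum in \eqref{eq:exp} is a continuous function of that Gram matrix. For orthogonal vectors it equals $\max_j|g(\rho_j)|\sqrt d\,\|y_j\|/(\mu\rho_j)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Take $N=I-S/\mu=(\cA+W-\Xi)/\mu$, $a_j=1$ and $g(t)=h(\mu(1-t))-h(\mu)$. The first relation in (i) is exact, and the second follows from \eqref{eq:mom}.

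Since $\cA\succeq0$ has rank $k$, Weyl's inequalities give $\lambda_{k+1}\ge\min_ix_i-o_P(1)$ and $\lambda_n\le\max_ix_i+o_P(1)$. By Lemma~\ref{lem:1} and \eqref{eq:I}, $\max_i{\rm dist}(x_i,J_\mu)\to0$. Thus $\lambda_{k+1},\dots,\lambda_n$ lie w.h.p.\ in any given neighbourhood of $J_\mu$. This gives (ii), because $\mu(1-\rho)=\beta<\min J_\mu$. In Lemma~\ref{lem:2} the term $j=1$ vanishes, and the others equal the stated constant.
\end{proof}

For a smooth filter of this kind with $h(\beta)\ne h(\mu)$, the maximum in \eqref{eq:deg} is zero w.h.p., while $\DH$ has order $d^{-1/2}$. By \eqref{eq:LR}, the error order $\delta$ in Theorem~\ref{thm:2} is attained.

\subsection{Exact Rates with Normalized Laplacian as GSO}
The normalized Laplacian has unit diagonal, so the degree term is absent. Theorem~\ref{thm:2} then reduces to the classical estimate $\DH\le M_1\|L_{\sf norm}-\hat L_{\sf norm}\|$. Upper bounds of order $d^{-1/2}$ for smooth filters follow from known concentration results \cite{keriven,deng}. For the same PPM, we add the exact constant when the response is flat at the centre of the spectrum.

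\begin{Corollary}\label{cor:2}
Suppose $\tau<\mu$. If $h$ is Lipschitz on $[0,2]$ and $h'(1)=0$, then
\[
\sqrt d\ \DH(L_{\sf norm},\hat L_{\sf norm})\to\sqrt{\frac{2p}\mu}\,\max\Big\{\tfrac12|h(0)-h(1)|,\ \sqrt{\rho^{-2}-\tfrac34}\ |h(1-\rho)-h(1)|\Big\}.
\]
\end{Corollary}

\begin{proof}
Since $\phi_\mu(0)=\mu>\tau$, Lemma~\ref{lem:1} places all $x_i$ w.h.p.\ in a fixed compact subset of $(0,\infty)$. On this event put $E=(D/\mu)^{-1/2}$. Taylor's theorem gives bounded diagonal matrices $\Theta_1,\Theta_2$ with
\[
E=I+\Theta_1\Xi+\cO(1/n)=I-\Xi/(2\mu)+\Theta_2\Xi^2+\cO(1/n).
\]
Take $N=I-L_{\sf norm}=E(\cA+W)E/\mu+\cO(1/n)$, $a_j=\rho_j/2$ and $g(t)=h(1-t)-h(1)$. Write $\approx$ for equality up to $\OP(1/d)$. By \eqref{eq:mom},
\[
Eu_j\approx u_j-\Xi u_j/(2\mu),\qquad(\cA+W)Eu_j\approx\mu\rho_ju_j+Wu_j,\qquad E(\mu\rho_ju_j+Wu_j)\approx\mu\rho_ju_j+w_j .
\]
Also $Ew_j\approx w_j$ and $(\cA+W)w_j\approx0$. This proves (i) of Lemma~\ref{lem:2}.

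The matrix $N$ is within $\OP(d^{-1/2})$ of $E\cA E/\mu$, which is positive semidefinite of rank $k$. Its $n-k$ smallest eigenvalues are therefore $\OP(d^{-1/2})$. As $g(t)=o(t)$ at zero, (ii) holds. Apply Lemma~\ref{lem:2}, noting that $1-2a_j\rho_j+a_j^2=1-\frac34\rho_j^2$.
\end{proof}

\begin{Remark}
We do not determine the constant for $L_{\sf norm}$ when $h'(1)\ne0$. We also do not treat bounded average degree, or the distance modulo node permutations of \cite{gama}.
\end{Remark}

\section{Numerical comparison}
We evaluate our formulas in the setting of the synthetic experiment of \cite{nhw}; no new simulation was run. There $k=2$, $\alpha=13$, $\beta=2$ and $d=\log n$, so $\mu=8.5$ and $J_\mu\approx[4.73,12.94]$. By \eqref{eq:I}, $\mathbb D_\infty$ is at most the oscillation of $h$ on $J_\mu$. It is at least $|h(x)-h((1-p)x+p\mu)|$ at either endpoint $x$. The table lists these brackets next to the averages reported in \cite[Fig.~1(a)]{nhw} for $n=2000$.

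\begin{center}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{$h=e^{\lambda}$ (units of $10^5$)}&\multicolumn{2}{c}{$h=e^{-\lambda}$ (units of $10^{-3}$)}\\
$p$&bracket for $\mathbb D_\infty$&reported&bracket for $\mathbb D_\infty$&reported\\
\midrule
$0.1$&$[1.5,\,4.2]$&$2.0$&$[2.7,\,8.9]$&$8.1$\\
$0.5$&$[3.7,\,4.2]$&$3.5$&$[7.5,\,8.9]$&$18.0$\\
$0.9$&$[4.1,\,4.2]$&$3.9$&$[8.5,\,8.9]$&$24.3$\\
\bottomrule
\end{tabular}
\end{center}

The high pass distances have finite limits, and the reported values are already of the predicted size. The low pass curves decrease in \cite{nhw}, but their limits are positive. Corollary~\ref{cor:1} does not apply to $e^{-\lambda}$. As a heuristic only, its formula gives about $6.7$, $15$ and $20$ in the units of the table. This suggests that the slowly decaying community term still hides the limit at $n=2000$.

\medskip\noindent\textbf{Conclusions.} The community bound of \cite{nhw} holds with optimal coefficients and admits a converse. For the unnormalized Laplacian, its constant term can be replaced by the change of the response at the node degrees, which is asymptotically exact. Under random rewiring, a continuous filter is stable precisely when it is constant on the intervals swept out by the degrees.

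\end{document}
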